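# A Short Proof of Distributed Integer Balancing under Weight Constraints with Transmission Delays or Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rikos and Hadjicostis gave two distributed algorithms that balance a digraph using integer edge flows confined to prescribed intervals, when neighbors can communicate in both directions. Their main result assumes the integer circulation conditions. It states that the first algorithm completes in finitely many iterations under bounded delays, and that the second does so with probability one when packets are dropped independently with probabilities less than one. We give a short, self-contained proof of both statements. A change of variables turns the first algorithm into a game in which overloaded nodes pass tokens to their neighbors, and counting tokens shows that the game ends. The delays need only be finite. The second statement follows from the zero-delay case of the first. The proof does not use monotonicity of the total imbalance, and a two-node example shows that this monotonicity can fail under packet drops.

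***Index terms:*** Distributed algorithms, flow balancing, integer circulations, time delays, packet drops, token games.

## I. INTRODUCTION

An assignment of flows (or weights) to the edges of a digraph is *balanced* when as much flow enters each node as leaves it. If every flow must be an integer in a given interval, a balanced assignment exists exactly when Hoffman's circulation conditions hold for the rounded limits [1]. In a distributed system, the nodes must find such an assignment by exchanging messages with their neighbors, and these messages may be late or lost.

Several versions of this problem have been studied. Balancing without interval constraints is treated in [2], [3], real flows under interval constraints in [4], and integer or commensurable flows under interval constraints in [5], [6]. For constrained integer flows over unreliable links, Rikos and Hadjicostis [7] present one algorithm for bounded delays and another for packet drops; earlier accounts appear in [8] and [9, Ch. 6]. Their main result is that both algorithms complete under the circulation conditions, the second with probability one [7, Propositions 4 and 7].

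The proof in [7] tracks both the actual and the perceived balance of each node. Two case analyses show that the set of nodes with negative balance cannot grow and that the total imbalance cannot increase. The nodes are then divided into three classes by their limiting behavior, and the edges between the classes are examined to find a violated cut. For packet drops, both case analyses are carried out again.

In this paper we prove the same result for the same algorithms in three steps.

1. We regard the slack of each edge as a set of tokens shared by its endpoints. Incoming and outgoing edges then behave alike, and a delayed message is a group of tokens in transit.
2. We show that the nodes that send forever eventually have too few tokens among them for any of them to send.
3. We observe that, after one lossless iteration and until the next loss, the second algorithm coincides with the first.

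The total imbalance, the monotonicity statements and the three classes are not needed. Neither is a uniform bound on the delays.

One idea is retained from [7]: the circulation conditions are applied to the set of nodes that are active infinitely often. The other ingredients also have precedents. The counting form of the circulation conditions is the one in Hakimi's theorem on orientations with prescribed degrees [10]. Tying tokens to edges is a known device in the theory of chip-firing games (see [11] and [12, Ch. 14] for that theory), and splitting the capacity of an edge between its endpoints is also how payment channels are modeled [13]. The final probability estimate is the standard argument for absorption in a finite Markov chain [14]. Our proofs invoke no theorem from these works.

Section II fixes the notation and the communication model, and Section III puts the circulation conditions in counting form. Sections IV and V treat delays and packet drops, respectively. Section VI gives an example concerning the packet-drop argument of [7], and Section VII concludes.

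## II. NOTATION AND BACKGROUND

### A. Graph-Theoretic Notions

Let $\mathcal G_d=(\mathcal V,\mathcal E)$ be a finite digraph without self-loops, with $\mathcal V=\{v_1,\dots,v_n\}$. Each edge is directed from its *tail* to its *head*, and these two nodes can send messages to each other. Strong connectivity is assumed in [7], but we will not use it.

We write $\mathcal E_j^-$ and $\mathcal E_j^+$ for the edges entering and leaving $v_j$. For $\mathcal S\subseteq\mathcal V$, we write $\mathcal E_{\mathcal S}^-$ and $\mathcal E_{\mathcal S}^+$ for the edges entering and leaving $\mathcal S$, and $\mathcal E(\mathcal S)$ for the edges with both endpoints in $\mathcal S$.

Each node arranges all its incident edges in a fixed cyclic order and keeps a *pointer* to one of them.

### B. Flow/Weight Balancing

Each edge $e$ has real limits $0<l_e\le u_e$. Its tail stores the *flow* $f_e$. Its head stores the *perceived flow* $p_e$, which is denoted by $f^{(p)}$ in [7]. The *balance* and *perceived balance* of $v_j$ are

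$$
b_j=\sum_{e\in\mathcal E_j^-}f_e-\sum_{e\in\mathcal E_j^+}f_e,
\qquad
b_j^{(p)}=\sum_{e\in\mathcal E_j^-}p_e-\sum_{e\in\mathcal E_j^+}f_e .
$$

A vector $f$ is *admissible* if every $f_e$ is an integer in $[l_e,u_e]$, and *balanced* if every $b_j$ is zero. The values at the start of iteration $k=0,1,2,\dots$ are written $f[k]$, $p[k]$, and so on.

### C. Modeling Time Delays and Packet Drops

In the *delay model*, a message sent in iteration $k$ is delivered once, in iteration $k+\tau$. The integer $\tau\ge0$ is arbitrary and may differ from message to message. Bounded delays are a special case.

In the *packet-drop model*, a message is either delivered at once or lost. Each direction of each link has a loss probability less than one, and losses are independent across iterations, links and directions. Call an iteration *lossless* if all its messages are delivered. We use only one consequence of the model: iterations are lossless independently of one another, with a common probability $\rho>0$.

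### D. Problem Formulation

An execution starts from any admissible $f[0]=p[0]$, with any pointer positions and no message in transit. The default choice in [7] is $f_e[0]=\lceil l_e\rceil$.

**Definition 1.** An execution *completes by time* $k_0$ if $f[k_0]$ is admissible and balanced, and $f[k]=p[k]=f[k_0]$ for all $k\ge k_0$. It *completes* if this holds for some finite $k_0$.

## III. INTEGER CIRCULATION CONDITIONS

Since flows are integers, from now on $l_e$ and $u_e$ stand for $\lceil l_e\rceil$ and $\lfloor u_e\rfloor$. The *integer circulation conditions* require that $l_e\le u_e$ for every edge and that

$$
\sum_{e\in\mathcal E_{\mathcal S}^-}l_e\;\le\;\sum_{e\in\mathcal E_{\mathcal S}^+}u_e
\qquad\text{for all }\mathcal S\subseteq\mathcal V. \tag{1}
$$

They are necessary for completion, because a balanced flow carries equal amounts into and out of $\mathcal S$.

Define the *width* of an edge and the *capacity* of a node by

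$$
w_e=u_e-l_e,\qquad c_j=\sum_{e\in\mathcal E_j^+}u_e-\sum_{e\in\mathcal E_j^-}l_e .
$$

In the sum of $c_j$ over $\mathcal S$, an edge inside $\mathcal S$ contributes $w_e$, an edge leaving $\mathcal S$ contributes $u_e$, and an edge entering $\mathcal S$ contributes $-l_e$. Hence (1) is equivalent to

$$
\sum_{e\in\mathcal E(\mathcal S)}w_e\;\le\;\sum_{v_j\in\mathcal S}c_j
\qquad\text{for all }\mathcal S\subseteq\mathcal V, \tag{2}
$$

and equality holds for $\mathcal S=\mathcal V$. Taking $\mathcal S=\{v_j\}$ gives $c_j\ge0$.

## IV. INTEGER FLOW BALANCING ALGORITHM WITH TIME DELAYS

Both algorithms of [7] begin every iteration with the same round-robin step.

**Selection.** A node $v_j$ with $b_j^{(p)}[k]\le0$ selects no change. A node with $b_j^{(p)}[k]>0$ works on a copy of its stored values. It repeatedly *inspects* the edge $e$ under its pointer, as follows:

- if $e$ is outgoing and its value is below $u_e$, the value is raised by one;
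- if $e$ is incoming and its value is above $l_e$, the value is lowered by one;
- in every case, the pointer then moves to the next edge.

The node stops after $b_j^{(p)}[k]$ unit changes and keeps its pointer position for later iterations. We denote by $a_e[k]\ge0$ the total increase selected by the tail of $e$, and by $d_e[k]\ge0$ the total decrease selected by its head.

> **Algorithm 1** ([7, Algorithm 1]). In iteration $k$, all nodes perform the selection. Then, on each edge $e$:
>
> 1. The tail sends $a_e[k]$ to the head, and the head sends $d_e[k]$ to the tail. Zero amounts need not be sent.
> 2. Let $\bar a_e[k]$ and $\bar d_e[k]$ be the sums of the amounts delivered in this iteration to the head and to the tail, respectively. The endpoints set
> $$f_e[k+1]=f_e[k]+a_e[k]-\bar d_e[k],\qquad p_e[k+1]=p_e[k]-d_e[k]+\bar a_e[k].$$
> 3. Both values are projected onto the interval of $e$.

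### A. Proof of Algorithm Completion

Consider the following *token game*. Each edge $e$ owns $w_e$ tokens, and each of these is held by an endpoint of $e$ or is in transit along $e$. Let $x_j$ be the number of tokens held by $v_j$. In each iteration, every node with $x_j>c_j$ sends away exactly its surplus $x_j-c_j$. To do so, it inspects its edges in cyclic order and sends one token of the inspected edge whenever it holds one. Each token sent reaches the other endpoint of its edge after a finite delay.

**Proposition 1.** *Under the integer circulation conditions, Algorithm 1 is the token game in which*

$$
\text{the tail of } e \text{ holds } u_e-f_e \text{ of its tokens, and the head holds } p_e-l_e. \tag{3}
$$

*In particular, $f_e-p_e$ tokens of $e$ are in transit, and $l_e\le p_e\le f_e\le u_e$ at all times.*

*Proof.* Initially $f=p$ is admissible, so (3) places all $w_e$ tokens of each edge. Suppose that (3) holds at the start of an iteration. Then

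$$
x_j=\sum_{e\in\mathcal E_j^+}(u_e-f_e)+\sum_{e\in\mathcal E_j^-}(p_e-l_e)=c_j+b_j^{(p)}, \tag{4}
$$

so the perceived balance is the surplus. By (3), a node can make a unit change on $e$ exactly when it holds a token of $e$, and the change removes one such token. Since $c_j\ge0$, the surplus is at most $x_j$, so the selection ends.

Let each message carry the tokens removed in selecting it. On delivery, Step 2 raises the receiver's count in (3) by exactly that number. Thus (3) holds after Step 2. The counts $p_e-l_e$, $f_e-p_e$ and $u_e-f_e$ are nonnegative, so Step 3 changes nothing. ∎

**Theorem 1.** *If the integer circulation conditions hold and every delay is finite, then every execution of Algorithm 1 completes.*

*Proof.* Let $\mathcal S$ be the set of nodes that send tokens in infinitely many iterations. At the start of every sufficiently late iteration, each $v_j\in\mathcal S$ has the following two properties.

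(a) *It holds at least $c_j$ tokens.* This is true when it first sends, and it remains true because a node sends only its surplus.

(b) *It holds only tokens of edges in $\mathcal E(\mathcal S)$.* Let $e$ join $v_j$ to a node outside $\mathcal S$. That node sends finitely many tokens in all, so eventually no more tokens of $e$ reach $v_j$. But $v_j$ inspects $e$ infinitely often, and each inspection removes a token of $e$ as long as one remains.

By (a), (b) and (2), in that order, every sufficiently late iteration satisfies

$$
\sum_{v_j\in\mathcal S}c_j\;\le\;\sum_{v_j\in\mathcal S}x_j\;\le\sum_{e\in\mathcal E(\mathcal S)}w_e\;\le\;\sum_{v_j\in\mathcal S}c_j .
$$

So (a) holds with equality at every node of $\mathcal S$, and none of these nodes sends in any sufficiently late iteration. By the definition of $\mathcal S$, this means that $\mathcal S$ is empty.

Hence, from some time $k_0$ on, no token is sent and none is in transit. From then on, $f=p$ is constant and admissible, and $x_j\le c_j$ for all $j$. Since $\sum_jx_j=\sum_ew_e=\sum_jc_j$, we have $x_j=c_j$ for all $j$. By (4), $b_j=b_j^{(p)}=0$. ∎

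## V. ROBUST INTEGER FLOW BALANCING ALGORITHM

When messages can be lost, the nodes exchange flow values in place of changes.

> **Algorithm 2** ([7, Algorithm 2]). In iteration $k$, all nodes perform the selection. Then, on each edge $e$:
>
> 1. The head sends its desired value $p_e[k]-d_e[k]$, even when $d_e[k]=0$. The tail sets
> $$f_e[k+1]=\begin{cases}p_e[k]-d_e[k]+a_e[k]&\text{if this message arrives,}\\ f_e[k]+a_e[k]&\text{otherwise.}\end{cases}$$
> 2. The tail sends $f_e[k+1]$. The head sets
> $$p_e[k+1]=\begin{cases}f_e[k+1]&\text{if this message arrives,}\\ p_e[k]-d_e[k]&\text{otherwise.}\end{cases}$$

The description in [7] also projects $f_e[k+1]$ onto the interval of $e$. By (5) below, this has no effect.

### A. Proof of Algorithm Completion

**Theorem 2.** *If the integer circulation conditions hold, then in the packet-drop model Algorithm 2 completes with probability one.*

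*Proof.* Suppose that $l_e\le p_e[k]\le f_e[k]\le u_e$ on every edge, as is the case for $k=0$. The selection then ends, by (4) and $c_j\ge0$. Whichever messages are lost, the update rules give

$$
l_e\le p_e[k]-d_e[k]\le p_e[k+1]\le f_e[k+1]\le f_e[k]+a_e[k]\le u_e. \tag{5}
$$

By induction, $f[k]$ is always admissible.

There are finitely many admissible flows and pointer positions, and each choice of them determines one zero-delay execution of Algorithm 1. By Theorem 1, all these executions complete by some common time $T$.

Now consider $T+1$ consecutive lossless iterations of Algorithm 2. The first makes $p=f$. Each of the other $T$ replaces both $f_e$ and $p_e$ by $f_e+a_e-d_e$, which is an iteration of Algorithm 1 with zero delays. So at the end of these iterations, $f=p$ is balanced. In such a state every $a_e$ and $d_e$ is zero, and the update rules leave $f$ and $p$ unchanged whichever messages are lost. The execution has therefore completed.

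Disjoint blocks of $T+1$ iterations are entirely lossless independently, each with probability $\rho^{T+1}$. Consequently,

$$
\Pr\{\text{no completion by time } r(T+1)\}\;\le\;\bigl(1-\rho^{T+1}\bigr)^r ,
$$

which tends to zero as $r\to\infty$. ∎

**Remark 1.** The last bound also shows that the expected completion time is finite.

## VI. AN EXAMPLE

For Algorithm 2, Propositions 5 and 6 of [7] assert that the set of nodes with $b_j<0$ never gains a member and that the total imbalance $\varepsilon=\sum_j|b_j|$ never increases. Completion is then deduced from the fact that every link delivers infinitely many messages. The following example shows why Section V takes a different route.

Take two nodes, an edge $e$ from $v_1$ to $v_2$ with interval $[1,2]$, and an edge from $v_2$ to $v_1$ with interval $[2,2]$. The circulation conditions hold. Start from $f_e=p_e=1$.

- In iteration $0$, let only the messages from $v_1$ to $v_2$ be lost. Node $v_1$ selects $a_e=1$, so $f_e[1]=2$, $p_e[1]=1$ and $\varepsilon[1]=0$.
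- Let iteration $1$ be lossless. Neither node has positive perceived balance. Node $v_2$ sends its outdated value $1$, and $v_1$ adopts it. Hence $f_e[2]=p_e[2]=1$, $b_2[2]=-1$ and $\varepsilon[2]=2$.

Both monotonicity statements therefore fail for Algorithm 2 as stated in [7]. Repeating the two iterations gives an execution that never completes, although each direction of communication works in at least every second iteration.

Such an execution has probability zero, and Theorem 2 confirms the conclusion of [7, Proposition 7]. The completion time there must be understood as random: if messages from $v_1$ to $v_2$ can be lost, every finite initial segment of this execution has positive probability.

## VII. CONCLUSIONS

Under the integer circulation conditions, the tokens of the edges inside any set of nodes fit within the total capacity of that set. This one inequality forces Algorithm 1 to complete under arbitrary finite delays. Algorithm 2 inherits completion, with probability one under independent packet drops, because it imitates Algorithm 1 during long lossless stretches. Like the proof in [7], the argument gives no explicit bound on the number of iterations. The token game may be a convenient setting in which to seek one.

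## REFERENCES

[1] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[2] A. I. Rikos, T. Charalambous, and C. N. Hadjicostis, "Distributed weight balancing over digraphs," *IEEE Trans. Control of Network Systems*, vol. 1, no. 2, pp. 190–201, 2014.

[3] A. I. Rikos and C. N. Hadjicostis, "Distributed integer weight balancing in the presence of time delays in directed graphs," *IEEE Trans. Control of Network Systems*, vol. 5, no. 3, pp. 1300–1309, 2018.

[4] C. N. Hadjicostis and A. D. Domínguez-García, "Distributed balancing of commodity networks under flow interval constraints," *IEEE Trans. Automatic Control*, vol. 64, no. 1, pp. 51–65, 2019.

[5] A. I. Rikos and C. N. Hadjicostis, "Distributed balancing with constrained integer weights," *IEEE Trans. Automatic Control*, vol. 64, pp. 2553–2558, 2019.

[6] C. N. Hadjicostis, A. D. Domínguez-García, and A. I. Rikos, "Finite-time distributed flow balancing," in *Proc. IEEE Conf. Decision and Control*, 2019.

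[7] A. I. Rikos and C. N. Hadjicostis, "Distributed integer balancing under weight constraints in the presence of transmission delays and packet drops," arXiv:1907.04062, 2019.

[8] A. I. Rikos and C. N. Hadjicostis, "Distributed weight balancing under integer constraints in the presence of packet drops," in *Proc. IEEE Conf. Decision and Control*, 2017, pp. 4570–4575.

[9] A. I. Rikos, *Distributed Weight Balancing in Directed Topologies*. Ph.D. dissertation, University of Cyprus, 2018, arXiv:1812.04431.

[10] S. L. Hakimi, "On the degrees of the vertices of a directed graph," *J. Franklin Institute*, vol. 279, pp. 290–308, 1965.

[11] A. Björner, L. Lovász, and P. W. Shor, "Chip-firing games on graphs," *European J. Combinatorics*, vol. 12, pp. 283–291, 1991.

[12] C. Godsil and G. Royle, *Algebraic Graph Theory*. Springer, 2001.

[13] R. Pickhardt, "A mathematical theory of payment channel networks," arXiv:2601.04835, 2026.

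[14] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*. Van Nostrand, 1960.
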